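# NOTE ON LOGARITHMIC AVERAGE PENALTY WEIGHTS FOR SMOOTH PROBLEMS WITH TOTALLY UNIMODULAR OR TWO-VARIABLE EQUATIONS

Claude

*Autonomous unpublished manuscript*

Truemper's a priori weight for ε-convergence of the quadratic exterior penalty function contains a factor of order $\sqrt m$, where $m$ is the number of constraints. Suppose that the constraints are linear in $n$ variables, and that all but $k$ of them form a system of equations that is totally unimodular or has at most two variables per equation. Suppose also that the objective has a Lipschitz gradient and that the Lagrangian has a saddle point. We prove that there exist relative weights of mean one, depending only on the constraint matrix, for which the factor is $O(\log n+\sqrt k)$ once ε is below an explicit threshold. Neither term can be improved in order. The proof extends the localization theorem for electrical flows from graphs to all totally unimodular matrices and to networks with arbitrary gains.

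## Introduction

The problem treated here is

$$\max:\ f(x),\qquad x\in\mathbb R^n,\quad n\ge 2, \tag{1}$$

$$\text{ST}:\ g_i(x)=0,\qquad i=1,\dots,m-k, \tag{2}$$

$$g_i(x)=0\ \text{ or }\ g_i(x)\ge0,\qquad i=m-k+1,\dots,m, \tag{3}$$

where $g_i(x)=a_i^Tx-b_i$. Let $A\ne0$ be the matrix of (2), and $A'$ the matrix of the *side constraints* (3). Put $v_i(x)=g_i(x)$ for an equation and $v_i(x)=\min(0,g_i(x))$ for an inequality. The quadratic exterior penalty function with relative weights $w_i>0$ is

$$C(x,r)=f(x)-r\sum_{i=1}^m w_i\,v_i(x)^2,\qquad r>0. \tag{4}$$

When the $w_i$ have mean one, $r$ is the average penalty weight per constraint.

Truemper [14] studied equal weights and inequality constraints, without assuming linearity or concavity. He proved that if the Lagrangian has a saddle point with multipliers below $r_0$, then the choice

$$r=hr_0/\epsilon,\qquad h=(\sqrt m+1)/2,$$

keeps every violation at a maximizer within $\epsilon$. He called this ε-convergence. The factor $h$ grows with the size of the problem even when the multipliers do not. We ask whether relative weights fixed from the constraint matrix, before $f$ and $b$ are known, can remove this growth.

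The answer depends on the following quantity. Write $\Pi(B)$ for the orthogonal projection onto the column space of $B$. Bars $|\cdot|$ denote entrywise absolute values, and $\|\cdot\|$ is the Euclidean or spectral norm.

**Definition 1.** *The localization constant $\rho(A)$ is the supremum of $\big\|\,|\Pi(DA)|\,\big\|$ over positive diagonal matrices $D$.*

The Frobenius norm gives $1\le\rho(A)\le\sqrt{\operatorname{rank}A}$. Theorems 1 and 2 show that $\rho(A)=O(\log n)$ if $A$ has at most two nonzero entries per row, whatever their sizes and signs, or if $A$ is totally unimodular. Theorem 3 gives weights of mean one with $h=\rho(A)+\sqrt{2k}+1$. It requires a saddle point, a Lipschitz gradient, and a lower bound on $r$ that does not involve $\epsilon$. Under the same hypotheses and with $k=0$, Theorem 5 estimates the least exact linear penalty weight within a factor $4\rho(A)$ from one maximization. The last section shows that the logarithm is necessary. It also shows that a factor of order $\sqrt m$, or nearly so, returns with equal weights, with three variables per equation, with network inequalities, or without a bound on the curvature of $f$.

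The closest earlier work concerns incidence matrices of graphs. For these, Schild, Rao and Srivastava [12] proved $\rho=O(\log^2n)$. Gurel-Gurevich, Nachmias and Sachdeva [8] obtained $O(\log n)$ by a heat-flow and entropy argument, which our proof of Theorem 1 adapts. Goranci et al. [5] used localization to build oblivious routings from $O(\sqrt m)$ electrical flows. Goranci, Henzinger, Räcke and Sricharan [6] then showed that one electrical flow attains Räcke's optimal ratio $O(\log n)$ [11], also for $\ell_p$ costs. Theorem 4 extends their result to both of our matrix classes, and its new content lies in Theorems 1 and 2. Routing theorems bound currents, which here are multipliers. Theorem 3 bounds voltages, which are violations, so it is a different statement even for graphs.

## Two-Variable Equations

A matrix with two nonzero entries per row describes a network with gains. This section bounds its localization constant independently of the gains. We use the column scaling familiar from generalized flow algorithms [3] and Gremban's double cover [7].

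For a probability vector $p$ let $H(p)=-\sum p_i\ln p_i$. For a unit vector $z$ let $z^2=(z_i^2)$. The entropy form of the next bound will be needed in the following section.

**Theorem 1.** *Let $B$ be a real matrix with $n$ columns and at most two nonzero entries in each row. For every unit vector $z\ge0$,*

$$z^T|\Pi(B)|z\le 8\min\{\ln n,\ H(z^2)\}+25. \tag{5}$$

*In particular, $\rho(B)\le8\ln n+25$.*

**Proof.** We may assume $B\ne0$ and, by continuity, $z>0$. The matrix $|\Pi(B)|$ is unchanged if we reverse the sign of a row, rescale a column, or delete a column that depends on the others.

*Step 1: splitting the rows.* Suppose first that whenever a row has two nonzero entries, they have opposite signs. Delete dependent columns. Then $Q=B^TB$ is positive definite with nonpositive off-diagonal entries, so $Q^{-1}\ge0$ entrywise. Multiply the columns of $B$ by the entries of the positive vector $Q^{-1}\mathbf 1$. The new $Q$ has row sums $\kappa=Q\mathbf 1\ge0$.

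After sign changes, row $i$ has the form

$$(By)_i=\alpha_iy_j-\beta_iy_l,\qquad \alpha_i\ge\beta_i\ge0,$$

where $j=j(i)$ and $l=l(i)$. For a row with at most one nonzero entry take $\beta_i=0$ and $l=j$. Comparing off-diagonal entries and row sums gives

$$y^TQy'=\sum_i\alpha_i\beta_i(y_j-y_l)(y'_j-y'_l)+\sum_s\kappa_sy_sy'_s. \tag{6}$$

Write $B=B_1+B_2$, where

$$(B_1y)_i=\beta_i(y_j-y_l),\qquad (B_2y)_i=(\alpha_i-\beta_i)y_j.$$

By (6), $\|B_1y\|\le\|By\|$, and hence $\|B_2y\|\le2\|By\|$. Thus

$$B_2\ge0\ \text{ entrywise},\qquad \|B_2Q^{-1}B_2^T\|\le4. \tag{7}$$

*Step 2: heat flow.* Choose row $i$ with probability $z_i^2$, and then choose $j(i)$ or $l(i)$ by a fair coin. Let $\mu>0$ be the distribution of the resulting column, and put $M=\operatorname{diag}(\mu)$. Then

$$H(\mu)\le\min\{\ln n,\ H(z^2)+\ln2\}. \tag{8}$$

For each column $s$ put $y^s(t)=\exp(-tM^{-1}Q)e_s/\mu_s$. This vector is nonnegative because $-M^{-1}Q$ has nonnegative off-diagonal entries. Also $\mu^Ty^s(t)\le1$, since this quantity starts at one and has derivative $-\kappa^Ty^s\le0$.

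We have $\sum_s\mu_sy^s(y^s)^T=\exp(-2tM^{-1}Q)M^{-1}$, and so

$$Q^{-1}=2\int_0^\infty\sum_s\mu_s\,y^s(y^s)^T\,dt. \tag{9}$$

Since $\Pi(B)=BQ^{-1}B^T$, it follows that

$$z^T|\Pi(B)|z\le2I_1+2I_2,\qquad I_c=2\int_0^\infty\sum_s\mu_s\big(z^T|B_cy^s|\big)^2dt\quad(c=1,2).$$

In $I_2$ the absolute values can be dropped. By (7) and (9),

$$I_2=z^TB_2Q^{-1}B_2^Tz\le4.$$

To bound $I_1$, let $\Phi(\xi)=(1+\xi)\ln(1+\xi)-\xi$, which is nonnegative for $\xi\ge0$. Fix $s$, write $y=y^s(t)$, and define

$$\Delta(t)=-\frac d{dt}\sum_q\mu_q\Phi(y_q)=y^TQ\ln(\mathbf 1+y).$$

The logarithmic mean of two positive numbers is at most their arithmetic mean. So (6) gives

$$\Delta(t)\ge\sum_i\frac{(B_1y)_i^2}{1+(y_j+y_l)/2}.$$

By the Cauchy–Schwarz inequality,

$$\big(z^T|B_1y|\big)^2\le\Delta(t)\sum_iz_i^2\Big(1+\frac{y_j+y_l}2\Big)=\Delta(t)(1+\mu^Ty)\le2\Delta(t).$$

Moreover,

$$\int_0^\infty\Delta\,dt\le\mu_s\Phi(1/\mu_s)=(1+\mu_s)\ln(1+1/\mu_s)-1\le\ln(2/\mu_s).$$

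Hence $I_1\le4(H(\mu)+\ln2)$, and

$$z^T|\Pi(B)|z\le8H(\mu)+8\ln2+8. \tag{10}$$

*Step 3: arbitrary signs.* Write row $i$, up to sign, as $\alpha_iy_j-\tau_i\beta_iy_l$, with $\alpha_i,\beta_i\ge0$ and $\tau_i=\pm1$. Take two copies $y^+,y^-$ of the variables. Let $\tilde B$ have the rows $\alpha_iy_j^{\delta}-\beta_iy_l^{\delta\tau_i}$ for $\delta=\pm$. Steps 1 and 2 apply to $\tilde B$.

Let $B_0$ be $B$ with every $\tau_i$ replaced by $+1$. The matrix $\tilde B$ maps $(y,y)$ to $(B_0y,B_0y)$, and $(y,-y)$ to $(By,-By)$. With $\Pi=\Pi(B)$ and $\Pi_0=\Pi(B_0)$, this gives

$$\Pi(\tilde B)=\frac12\begin{pmatrix}\Pi_0+\Pi&\Pi_0-\Pi\\ \Pi_0-\Pi&\Pi_0+\Pi\end{pmatrix}.$$

Consequently $z^T|\Pi|z\le\tilde z^T|\Pi(\tilde B)|\tilde z$ for $\tilde z=(z,z)/\sqrt2$. Doubling adds $\ln2$ to both $\ln n$ and $H(z^2)$. Now (8) and (10) give (5), because $24\ln2+8<25$.

Finally, the norm of a symmetric nonnegative matrix is the maximum of its quadratic form over nonnegative unit vectors. Row scaling preserves the hypothesis, so the bound on $\rho(B)$ follows. Q.E.D.

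## Totally Unimodular Equations

A totally unimodular matrix need not have an underlying network on which heat can flow. We shall replace it by a smaller matrix to which Theorem 1 applies, and which retains all interactions between certain groups of rows. The groups are then treated recursively. The chain rule for entropy prevents the recursion from costing a second logarithm.

Matroid terminology follows [10]. A family of real vectors is *regular* if its matroid is regular, as is true of the rows of a totally unimodular matrix. It is *basic* if its matroid is graphic, cographic, or the rank-five matroid $R_{10}$. We use four known facts.

(a) A regular matroid has no $U_{2,4}$ minor [10].

(b) Two real representations of a regular matroid differ only by a linear isomorphism of their spans and nonzero scalings of the vectors [10, Chapter 6].

(c) A regular matroid that is not basic is a 1-, 2- or 3-sum of two regular matroids with fewer elements (Seymour [13]).

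(d) A regular family in $\mathbb R^n$ contains at most $n(n+1)/2$ nonzero, pairwise nonparallel vectors (Heller [9]).

In sets of vectors we omit zero and identify parallel vectors. A *joint* is a set that is empty, a single vector, or three vectors spanning a plane.

**Proposition 1.** *Let $N$ be regular, let $T\subseteq N$ be a joint, and let $Y\subseteq N$. Then $\operatorname{span}Y\cap\operatorname{span}T$ is spanned by a subset of $T$.*

**Proof.** Otherwise $T$ spans a plane, and the intersection is a line containing no member of $T$. Take a basis of $\operatorname{span}Y$ from $Y$, with $s+1$ members. Some $s$ of them are independent modulo $\operatorname{span}T$. After these are contracted, $T$ and the remaining member form $U_{2,4}$, contrary to (a). Q.E.D.

**Proposition 2.** *If $N$ is regular and not basic, there are a joint $T$ and regular sets $N_1,N_2$ containing $T$, each smaller than $N$, such that*

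$$N\subseteq N_1\cup N_2,\qquad \operatorname{span}N_1\cap\operatorname{span}N_2=\operatorname{span}T.$$

**Proof.** Take real representations of the two parts in (c). Identify their common elements $T$, after scaling, and let the two spans meet only in $\operatorname{span}T$. The same construction over $GF(2)$ represents the sum once $T$ is deleted.

By Proposition 1, the intersection of the spans of a subset of one part and a subset of the other has the same dimension over both fields. So the real construction also represents the sum. The set $T$ lies in the span of the remaining vectors, because it contains no cocircuit of either part. Now apply (b). Q.E.D.

Fix a matrix $B$ with regular rows, and put $\Pi=\Pi(B)$.

**Definition 2.** *A model of $B$ consists of a regular set $N$, a partition of the row indices into blocks, and the following data for each block $X$:*

- *a joint $T_X\subseteq N$;*
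- *a matrix $B_X$ with three rows, each zero or a multiple of a member of $T_X$;*
- *an $|X|\times3$ matrix $J_X$ with $\|J_X\|\le1$.*

*If $B'$ is the stack of the $B_X$ and $\Pi'=\Pi(B')$, we require*

$$\Pi_{XY}=J_X\,\Pi'_{XY}\,J_Y^T\qquad\text{for distinct blocks }X,Y. \tag{11}$$

The next lemma is an analytic counterpart of the star decomposition of Aprile and Fiorini [1].

**Lemma 1.** *For any set $S$ of at least two row indices, there is a model in which $N$ is basic and every block contains at most half of $S$.*

**Proof.** Singleton blocks give a model with the second property: pad each row with two zero rows and put $J_X=(1,0,0)$. Among models with that property choose one with $|N|$ least. Suppose $N$ is not basic, and take $N_1,N_2,T$ from Proposition 2.

Every $T_X$ lies in $N_1$ or in $N_2$. Indeed, suppose two of its three members lie in $N_1$ and the third in $N_2$. The third then lies in $\operatorname{span}T$, and so belongs to $T$ by Proposition 1.

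Assign each block to a side containing its joint. We may assume that the union $X^*$ of the blocks on side 2 contains at most half of $S$. If $X^*$ is empty, we can replace $N$ by $N_1$, a contradiction. Otherwise we merge these blocks, as follows.

Extend a basis of $\operatorname{span}T$ to bases of the two spans. In these coordinates

$$B'=\begin{pmatrix}E_1&F_1&0\\0&F_2&E_2\end{pmatrix},$$

where the middle columns belong to $\operatorname{span}T$. Put $R=(I-\Pi(E_2))F_2$. The column space of $B'$ is the orthogonal sum of those of

$$\begin{pmatrix}E_1&F_1\\0&R\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}0\\E_2\end{pmatrix}. \tag{12}$$

Let $E$ consist of $s=\operatorname{rank}E_2$ independent columns of $E_2$. By the Cauchy–Binet formula,

$$\|Ry\|^2=\frac1{\det(E^TE)}\sum_{|I|=s+1}\det\big([F_2y,\ E]_I\big)^2,$$

where $I$ runs over sets of rows on side 2. Expand each determinant along its first column. The cofactors give a combination of the rows $I$ whose $E_2$ part vanishes. So the determinant equals $\ell_I^Ty$, where $\ell_I$ lies both in $\operatorname{span}T$ and in the span of those rows.

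If $\ell_I\ne0$, then $E_I$ has rank $s$, so those two spans meet in a line. By Proposition 1, $\ell_I$ is a multiple of a member of $T$. Collecting terms, we obtain $R^TR=F^TF$ for a three-row matrix $F$ whose rows are zero or multiples of members of $T$.

Thus $R=JF$, where $\|J\|\le1$ and $J$ is isometric on the column space of $F$. Let $\Pi''$ be the projection for the first matrix in (12) with $F$ in place of $R$. The projection for that matrix itself is then $\operatorname{diag}(I,J)\,\Pi''\operatorname{diag}(I,J)^T$. The second matrix in (12) affects only the lower right block of $\Pi'$. Hence

$$\Pi'_{11}=\Pi''_{11},\qquad \Pi'_{12}=\Pi''_{12}J^T.$$

Keep the blocks on side 1. Give $X^*$ the joint $T$, the matrix $F$, and

$$J_{X^*}=\operatorname{diag}(J_X:X\subseteq X^*)\,J.$$

Then (11) holds for a model on $N_1$, contrary to the choice of $N$. Q.E.D.

**Theorem 2.** *If $A$ is totally unimodular with $n$ columns, then $\rho(A)\le344\ln n+1$.*

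**Proof.** Let $B$ have regular rows. For a unit vector $z\ge0$ with support $S$, put $\operatorname{off}(z)=\sum_{i\ne j}z_iz_j|\Pi_{ij}|$. We prove by induction on $|S|$ that

$$\operatorname{off}(z)\le24H(z^2)+102\log_2|S|. \tag{13}$$

The case $|S|=1$ is trivial. Otherwise take the model of Lemma 1.

If $N$ is graphic, so are the rows of $B'$. By (b), $\Pi'$ is then the projection for a row-scaled incidence matrix. If $N$ is cographic, the same holds for $I-\Pi'$, because the orthogonal complement represents the dual matroid. If $N$ is $R_{10}$, then $\|\,|\Pi'|\,\|\le\sqrt5$. Using Theorem 1 in the first two cases, we get, for every unit vector $\zeta\ge0$,

$$\sum_{s\ne t}\zeta_s\zeta_t|\Pi'_{st}|\le8H(\zeta^2)+25.$$

Let $z_X$ be the restriction of $z$ to $X$, and put $p_X=\|z_X\|^2$. Give $\zeta$ the value $\sqrt{p_X/3}$ on each row of $B_X$. By (11), the Frobenius norm of $\Pi_{XY}$ is at most that of $\Pi'_{XY}$, and hence at most the sum of the entries of $|\Pi'_{XY}|$. Therefore

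$$\sum_{X\ne Y}z_X^T|\Pi_{XY}|z_Y\le3\big(8H(p)+8\ln3+25\big)\le24H(p)+102.$$

For $p_X>0$ put $\hat z_X=z_X/\sqrt{p_X}$, extended by zeros. Its support has at most $|S|/2$ elements. By induction, the pairs inside blocks contribute at most

$$\sum_Xp_X\big(24H(\hat z_X^2)+102(\log_2|S|-1)\big).$$

Since $H(z^2)=H(p)+\sum_Xp_XH(\hat z_X^2)$, this proves (13).

Now let $D$ be positive diagonal. Merge parallel rows and drop zero rows to write $DA=UB$, where the columns of $U$ are unit vectors with disjoint supports. Then $|\Pi(DA)|=|U|\,|\Pi(B)|\,|U|^T$, and $\|\,|U|\,\|=1$. By (d), $B$ has at most $n^2$ rows. The diagonal of $\Pi(B)$ contributes at most one, and $24+102/\ln2<172$. The bound follows from (13). Q.E.D.

## Quadratic Exterior Penalty Function

We now return to (1)–(3), with Lagrangian $L(x,u)=f(x)+\sum u_ig_i(x)$. Concavity of $f$ is not required.

**Assumption 1.** *The gradient of $f$ is Lipschitz on $\mathbb R^n$ with constant $\Lambda\ge0$. The Lagrangian has a saddle point $(x^0,u^0)$ with $\|u^0\|_\infty\le r_0$. Thus $x^0$ is feasible, $u_i^0\ge0$ for each inequality, and $L(x,u^0)\le f(x^0)$ for all $x$.*

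Let $\sigma$ be the least nonzero singular value of $A$, and put $W=\operatorname{diag}(w)$. A subscript $A$ denotes restriction to the constraints (2), and $^+$ denotes the pseudoinverse. Put

$$B=W_A^{1/2}A,\qquad \Pi=\Pi(B),\qquad \Gamma=\Pi\big((B^T)^+A'^T\big).$$

The projection $\Gamma$ has rank at most $k$, and $\Gamma\Pi=\Gamma$. The kernel of $(B^T)^+$ is the kernel of $A$. Hence the ranks of $\Pi$ and $\Gamma$ do not depend on $w>0$, and both projections are continuous in $w$.

**Lemma 2.** *Let Assumption 1 hold, let all $w_i\ge1$, and let $x^*$ maximize $C(x,r)$. Put*

$$\tilde u=W^{-1/2}u^0,\qquad \tilde v=2rW^{1/2}v(x^*),\qquad y=\tilde u+\tilde v.$$

*Then $\|y\|\le r_0\sqrt m$, and*

$$\tilde v_A=-\Pi\tilde u_A+\Gamma y_A+e,\qquad \|e\|\le\frac{r_0}\sigma\sqrt{\frac{m\Lambda}{2r}}. \tag{14}$$

**Proof.** Let $\psi(x)=f(x^0)-L(x,u^0)\ge0$, and write $v=v(x^*)$. We have $C(x^*,r)\ge f(x^0)$ and $u_i^0g_i(x^*)\ge u_i^0v_i$. Hence

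$$\psi(x^*)+(u^0)^Tv+rv^TWv\le0.$$

Multiplying by $4r$ and completing the square gives

$$\|y\|^2+4r\psi(x^*)\le\|\tilde u\|^2\le mr_0^2.$$

This proves the first claim. A nonnegative function with $\Lambda$-Lipschitz gradient satisfies $\|\nabla\psi\|^2\le2\Lambda\psi$. Therefore

$$\|\nabla\psi(x^*)\|\le r_0\sqrt{m\Lambda/(2r)}.$$

Stationarity of $C$ at $x^*$ reads $\sum_i\sqrt{w_i}\,y_ia_i=-\nabla\psi(x^*)$. Apply $(I-\Gamma)(B^T)^+$, which annihilates the terms from the side constraints. This gives

$$\Pi y_A-\Gamma y_A=e,\qquad e=-(I-\Gamma)(B^T)^+\nabla\psi(x^*).$$

Since $w\ge\mathbf 1$, we have $\|(B^T)^+\|\le1/\sigma$. Finally, $\tilde v_A=2rB(x^*-x^0)$, so $\Pi y_A=\Pi\tilde u_A+\tilde v_A$. This proves (14). Q.E.D.

We can now state the main result.

**Theorem 3.** *There are weights $w_i\ge1/2$ of mean one, depending only on $A$ and $A'$, with the following property. Let $f$ and $b$ satisfy Assumption 1, let $\epsilon>0$, and let*

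$$r\ge\max\Big\{\frac{hr_0}\epsilon,\ \frac{m\Lambda}{\sigma^2}\Big\},\qquad h=\rho(A)+\sqrt{2k}+1. \tag{15}$$

*Then every maximizer $x^*$ of $C(x,r)$ satisfies $|v_i(x^*)|\le\epsilon$ for all $i$.*

*If $A$ has at most two nonzero entries per row, then $h\le8\ln n+\sqrt{2k}+26$. If $A$ is totally unimodular, then $h\le344\ln n+\sqrt{2k}+2$.*

**Proof.** On the compact convex set $\Omega=\{w\ge\mathbf 1:\sum w_i\le2m\}$ define the continuous functions

$$\varphi_i(w)=\begin{cases}\big(|\Pi|\,W_A^{-1/2}\mathbf 1\big)_i+\sqrt{m\Gamma_{ii}}+1,& i\le m-k,\\[2pt] \sqrt m+1,& i>m-k.\end{cases}$$

They depend only on $A$ and $A'$. If $2r\ge m\Lambda/\sigma^2$, Lemma 2 gives

$$2r\sqrt{w_i}\,|v_i(x^*)|\le r_0\varphi_i(w)\qquad\text{for all }i. \tag{16}$$

For $i\le m-k$ this follows from (14), because row $i$ of $\Gamma$ has norm $\sqrt{\Gamma_{ii}}$ and $\|e\|\le r_0$. For $i>m-k$ it follows from $|\tilde v_i|\le\|y\|+|\tilde u_i|$.

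Since $\|W_A^{-1/2}\mathbf 1\|\le\sqrt m$ and $\operatorname{tr}\Gamma\le k$, the triangle inequality gives

$$\|\varphi(w)\|\le\rho(A)\sqrt m+\sqrt{2km}+\sqrt m=h\sqrt m.$$

So $w\mapsto(1+\varphi_i(w)^2/h^2)_i$ maps $\Omega$ into itself. By Brouwer's theorem it has a fixed point $w$, at which $\varphi_i(w)\le h\sqrt{w_i}$. For these weights, (16) yields $|v_i(x^*)|\le hr_0/(2r)$.

The mean $\omega$ of the weights lies in $[1,2]$. Using $w/\omega$ with parameter $r$ is the same as using $w$ with parameter $r/\omega\ge r/2$. For the weights $w/\omega$, the condition $r\ge m\Lambda/\sigma^2$ therefore gives $|v_i(x^*)|\le hr_0/r$. This proves the first assertion. The bounds on $h$ follow from Theorems 1 and 2. Q.E.D.

The second term in (15) does not depend on $\epsilon$, and it vanishes for linear objectives. For small tolerances, then, the square root is paid only on the side constraints when $A$ belongs to either class.

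## Linear Exterior Penalty Function

In this section $k=0$. The estimate of $r_0$ in [14] and [15] needs a strictly feasible point, which equations do not have. We obtain a substitute from a second choice of weights. Put

$$G=A(A^TWA)^+A^T.$$

The weighted least squares fit to a vector $b$ is $GWb$.

**Theorem 4.** *For every $A$ and every $p\in[1,\infty]$ there are weights $1\le w_i\le2m$ such that $GW$ has norm at most $\sqrt2\,\rho(A)$ on $\ell_p$.*

**Proof.** Write $\lambda=\sqrt2\,\rho(A)$. For $z$ in the compact convex set $\{z\ge\mathbf 1:\|z\|^2\le2m\}$, put $w_i=z_i^{2-4/p}$ and $K=|\Pi(W^{1/2}A)|$. The continuous map

$$z_i\mapsto\big(1+(Kz)_i^2/\lambda^2\big)^{1/2}$$

sends this set into itself. At a fixed point, $Kz\le\lambda z$.

The entries of $|GW|$ are $z_i^{2/p-1}K_{ij}z_j^{1-2/p}$, which settles $p=\infty$. For finite $p$ and $t\ge0$, Hölder's inequality gives

$$\sum_i\big(|GW|t\big)_i^p\le\lambda^{p-1}\sum_{i,j}\frac{z_iK_{ij}}{z_j}\,t_j^p\le\lambda^p\sum_jt_j^p.$$

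Any two weights have ratio at most $2m$, and a common rescaling leaves $GW$ unchanged. Q.E.D.

Since $(I-GW)A=0$, the least squares residual is within a factor $1+\sqrt2\,\rho(A)$ of the least $\ell_p$ residual, for every $b$. For $p=1$, transposition gives $\|WG\|_{\infty\to\infty}\le\sqrt2\,\rho(A)$. A single linear rule therefore solves every consistent system $A^Tu=d$ with $\|u\|_\infty$ within that factor of the minimum. This is an $O(\log n)$-competitive oblivious routing for totally unimodular matrices, and for networks with arbitrary gains and flows of either sign.

Call the linear penalty function $f-r\sum|g_i|$ *exact* if its maximum is $f(x^0)$. Let $r_*$ be the least $r\ge0$ for which it is exact.

**Theorem 5.** *Let $k=0$, let Assumption 1 hold, and take the weights of Theorem 4 for $p=1$. If $x^*$ maximizes $C(x,r)$ with $r\ge4m^2\Lambda/\sigma^2$, then $\bar r=4r\|Wv(x^*)\|_\infty$ satisfies*

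$$r_*\le\bar r\le4\rho(A)\,r_*.$$

**Proof.** We first show that $r_*=\min\{\|u\|_\infty:A^Tu=A^Tu^0\}$. Every such $u$ has $L(\cdot,u)=L(\cdot,u^0)$, which gives exactness for $r\ge\|u\|_\infty$. Conversely, exactness at $r$ implies $\nabla f(x^0)^Td\le r\|Ad\|_1$ for all $d$. By separation, $A^Tu^0=-\nabla f(x^0)=A^Tu$ for some $u$ with $\|u\|_\infty\le r$.

We may thus take $\|u^0\|_\infty=r_0=r_*$. By (14), with $\Gamma=0$,

$$-2rWv(x^*)=WGu^0-W^{1/2}e,\qquad \|W^{1/2}e\|_\infty\le r_*/2.$$

Since $A^TWGu^0=A^Tu^0$, we have $r_*\le\|WGu^0\|_\infty\le\sqrt2\,\rho(A)r_*$. The claim follows because $\rho(A)\ge1$. Q.E.D.

## Lower Bounds

Throughout this section $b=0$, and the weights are positive with mean one.

**Definition 3.** *Weights have factor $h$ if, for every linear $f$ satisfying Assumption 1 and every $r>0$, all maximizers of $C(x,r)$ have violations at most $hr_0/r$.*

Such maximizers exist, since the maximization is a concave quadratic program that is bounded above. For equations alone and $f(x)=-u^TAx$, they satisfy $v=-Gu/(2r)$. In that case

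$$h\ge\tfrac12\|G\|_{\infty\to\infty}. \tag{17}$$

**Lemma 3.** *Let $k=0$. Suppose that $\sum_{i\ne j}|c_i|\ge\gamma|c_j|$ for all $j$ and all $c\in\ker A^T$, where $\gamma>0$. Then any weights with factor $h$ satisfy*

$$h\ge\gamma\,(m-\operatorname{rank}A)/(2m).$$

**Proof.** The matrix $P=WG$ has $A^TP=A^T$ and $\operatorname{tr}P=\operatorname{rank}A$. Apply the hypothesis to $c=e_j-Pe_j$ and sum over $j$:

$$m\|G\|_{\infty\to\infty}\ge\sum_{i,j}|P_{ij}|\ge\gamma\sum_j(1-P_{jj}).$$

Now use (17). Q.E.D.

**Proposition 3.** *Each of the following occurs for arbitrarily large $m$, with an absolute constant $c>0$.*

(i) *Network equations for which all weights have $h\ge c\ln n$.*

(ii) *Network equations for which equal weights have $h\ge\sqrt m/4$.*

(iii) *Equations in at most three variables each, for which all weights have $h\ge\sqrt m/\big(2(\log_2m)^{3/2}\big)$.*

(iv) *Network constraints, of which $k=3m/4$ are inequalities, for which all weights have $h\ge\sqrt m/64$.*

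A network constraint here has the form $x_j-x_l=0$ or $x_j-x_l\ge0$. The matrices in (i), (ii) and (iv) therefore belong to both of our classes.

**Proof.** (i) Take a cubic graph with girth $g$ of order $\log n$ [4]. A circulation is a conformal sum of cycles, so Lemma 3 applies with $\gamma=g-1$. Since $m=3n/2$, it gives $h\ge(g-1)/6$.

(ii) We use the example of [2]. Join $s$ to $t$ by one edge and by $q$ disjoint paths of length $q$, so that $m=q^2+1$. Orient all edges toward $t$ and take $u=\mathbf 1$. The total current is $q+1$ and the effective conductance is two. So the entry of $Gu$ on the single edge has size $(q+1)/2$, and (17) applies.

(iii) Let $q=2^d$ with $d\ge2$. Use the fast Hadamard factorization $U_d\cdots U_1$, in which each $U_l$ is an orthogonal $q\times q$ matrix with two nonzero entries per row, and the product has entries $\pm q^{-1/2}$. For variables $\xi_0,\dots,\xi_d\in\mathbb R^q$, impose

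$$\xi_0=0,\qquad \sqrt q\,(\xi_l-U_l\xi_{l-1})=0\quad(1\le l\le d),\qquad \xi_d=0.$$

Then $m=(d+2)q$ and $m-\operatorname{rank}A=q$. A vector $(c_0,\dots,c_{d+1})$ in $\ker A^T$ satisfies

$$c_l=U_l\cdots U_1c_0/\sqrt q\quad(1\le l\le d),\qquad c_{d+1}=-U_d\cdots U_1c_0.$$

Each entry outside $c_0$ has size at most $\|c_0\|_1/\sqrt q$, and each entry of $c_0$ has size at most $\|c_{d+1}\|_1/\sqrt q$. Lemma 3 gives $h\ge\sqrt q/(2(d+2))$, and $d+2\le\log_2m$.

(iv) Join $s$ to $t$ by $q$ disjoint paths of length $q$, with an equation on each edge. Add variables $y_1,\dots,y_q$ and $z_1,\dots,z_q$. Impose $q$ copies of each of the inequalities $x_s-y_i\ge0$ and $z_j-x_t\ge0$, and one copy of each $z_j-y_i\ge0$. Then $m=4q^2$.

Some inequality $z_j-y_i\ge0$ has weight at most four. Take $f=q(y_i-z_j)$. Assumption 1 holds with $r_0=1$: put multiplier one on every path equation and on all copies of $x_s-y_i\ge0$ and $z_j-x_t\ge0$.

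For $\theta>0$, set $x_s=y_i=\theta$ and $x_t=z_j=0$, and interpolate linearly along the paths. Set the other $y$ variables to zero and the other $z$ variables to $\theta$. At this point

$$C\ge q\theta-r\,(4+m/q^2)\,\theta^2=q\theta-8r\theta^2.$$

Hence every maximizer has $f(x^*)\ge C(x^*,r)\ge q^2/(32r)$. It violates the chosen inequality by at least $q/(32r)$. Q.E.D.

Finally, some condition linking $r$ to the curvature of $f$ is needed in (15).

**Proposition 4.** *Let $A$ be the identity matrix of order $m$, and let $k=0$. For any weights and any $r>0$, there is a concave quadratic $f$ satisfying Assumption 1 with $r_0=1$ for which the maximizer of $C(x,r)$ has a violation of at least $\sqrt m/(8r)$.*

**Proof.** Choose $j$ with $w_j\le1$, and put $d=e_j+m^{-1/2}\mathbf 1$. Then $\mathbf 1^Td>\sqrt m$ and $d^TWd\le4$. Take

$$f(x)=-\mathbf 1^Tx-\tfrac\Lambda2\operatorname{dist}(x,\mathbb Rd)^2,$$

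which has the saddle point $(0,\mathbf 1)$. As $\Lambda\to\infty$, the maximizer of $C$ tends to the maximizer on the line $\mathbb Rd$, namely $-(\mathbf 1^Td)\,d/(2r\,d^TWd)$. Its $j$th entry exceeds $\sqrt m/(8r)$ in size. Q.E.D.

Two limitations should be kept in mind when using these results. Theorem 3 controls the total penalty weight, and individual weights may be far above the average. Also, the weights come from Brouwer's theorem. A proposed $w$ can be checked directly by evaluating $\varphi(w)$, but we do not give a polynomial algorithm for finding one. Once found, the same weights serve for every right-hand side and every objective satisfying Assumption 1, with $r$ chosen by (15).
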